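# Exact hypothesis testing near singularities and boundaries with a random sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a singularity or boundary of a null model, the distribution of the likelihood ratio statistic can depend on a parameter that cannot be estimated well enough to calibrate the test. For the two species tree models studied by Mitchell, Allman and Rhodes, no consistent fixed-sample test has exactly uniform $p$-values. We show that the obstruction disappears if the sample is allowed, with small probability, to be larger. Every closed submodel of a multinomial model has a strictly unbiased randomized test whose $p$-value is exactly uniform at every null point. At regular, real analytic points the test is asymptotically equivalent to the $\chi^2$ likelihood ratio test. Its sample size is drawn in advance, equals $n$ with probability tending to $1$, and has mean $(1+o(1))n$. A version holds for compact hypotheses in exponential families. For the two tree models we determine exactly how light the tail of the sample size can be, and the optimal order of the detection radius.

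## 1. Introduction

Ideally a $p$-value is uniformly distributed whenever the null hypothesis is true. At regular model points, referring the likelihood ratio statistic to a $\chi^2$ achieves this approximately. Drton [8] described how that fails at singularities and boundaries. Mitchell, Allman and Rhodes [19] stressed that it also fails near such points, however large the sample. They proposed a Gaussian approximation that retains the model in place of its tangent cone, and assessed it by how nearly uniform the resulting $p$-values are.

That approximation is indexed by the true parameter, whose distance from the singularity, in standard errors, cannot be estimated consistently. So a basic question remains. Is there a test that has uniform $p$-values on the whole null model, and that agrees with the $\chi^2$ test where the latter is reliable?

The general methods in use do not provide one. The parametric bootstrap can be anti-conservative at irregular points [9]; see [26] for recent work on its validity. Maximizing over a confidence set [3], universal inference [28], and incomplete $U$-statistics [2, 25] bound the rejection probability, in finite samples or asymptotically, without making it equal to the level. Wijsman [29] and Linnik [17] constructed exactly calibrated, or *similar*, tests for hypotheses given by equations in exponential families. For models with a boundary there is an obstruction going back to Lehmann [16] (see also [1]). A power function that is constant on the model is constant on its analytic continuation, so a similar test has no power there.

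Here we remove this obstruction, for every closed multinomial hypothesis, by randomizing the sample size. We obtain three results.

1. There are exactly calibrated, strictly unbiased tests that use $(1+o(1))n$ observations on average and are asymptotically equivalent to the $\chi^2$ test at regular points.
2. If extra observations are allowed with probability $\varepsilon$, an exact test can detect all alternatives at distance $C\sqrt{\log(1/\varepsilon)/n}$, with $C$ independent of the hypothesis. For the models of [19] this order is optimal when $\varepsilon$ is small and at least $e^{-n}$.
3. For those models and a nondecreasing sequence $(t_q)$, an exact, strictly unbiased test whose sample size has $L^q$ norms $O(t_q)$ exists if and only if $\sum_q(qt_q)^{-1/2}<\infty$.

The lower bounds apply to all sequential tests.

Evading an impossibility theorem through a random sample size is an idea of Stein [24], answering Dantzig [6]. Our closest technical antecedents are Bernoulli factories [14, 21], which already imply that a similar test with some finite random sample size exists. For one coin, Nacu and Peres [20] showed that exponential tails correspond to analytic functions, and Holtz, Nazarov and Peres [12] treated finite smoothness. What is added here is that exactness can be had at negligible average cost, with no asymptotic loss at regular points, together with the sharp bounds above. We use the known reduction of a factory to a bounded unbiased estimator [15]. Our estimator combines a randomly chosen approximation level [18, 23] with a Poisson estimator [4].

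Section 2 gives definitions and examples. The tests are constructed in Section 3, and lower bounds are proved in Section 4. Section 5 applies both to the tree models, and Section 6 discusses scope and limitations. Technical proofs are in the appendices.

## 2. Definitions and examples

Let $\Delta=\{\theta\in[0,1]^k:\text{ the coordinates sum to at most }1\}$, with interior $\Delta^\circ$ and centroid $o$. The $k+1$ cell probabilities $\pi_i(\theta)$ are the coordinates of $\theta$ and one minus their sum. Identifying categories with vertices of $\Delta$, we observe independent $X_1,X_2,\dots$ with mean $\theta$.

The null model is a nonempty closed set $\Theta_0\subset\Delta$, and $d(x)$ is the Euclidean distance from $x$ to $\Theta_0$. Given $\Theta_0\subset\widetilde\Theta\subseteq\Delta$, let $\Lambda_n$ be the likelihood ratio statistic for $\Theta_0$ within $\widetilde\Theta$, computed from $n$ observations.

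A point $\theta_0\in\Theta_0\cap\Delta^\circ$ is *regular* if $\Theta_0$ and $\widetilde\Theta$ are real analytic submanifolds near it, with dimensions differing by some $c\ge1$. For semialgebraic models of different local dimensions, this holds at every point of $\Theta_0\cap\Delta^\circ$ that is not a singularity or boundary of either model. The usual $p$-value there is $\bar F_c(\Lambda_n)$, where $\bar F_c(y)=\mathbb P(\chi^2_c>y)$.

A *test* is a pair $(\tau,P)$. Here $\tau$ is an almost surely finite stopping time, and $P\in[0,1]$ is computed from $X_1,\dots,X_\tau$. Both may use independent randomization. The test is

- *exact* if $\mathbb P_\theta(P\le\alpha)=\alpha$ for all $\theta\in\Theta_0$ and $\alpha\in(0,1)$;
- *strictly unbiased* if, in addition, $\mathbb P_\theta(P\le\alpha)>\alpha$ for all $\theta\notin\Theta_0$ and $\alpha\in(0,1)$.

**Example 2.1 (Models T1 and T3).** Under the multispecies coalescent, a rooted three-species tree with internal branch length $y\ge0$ gives gene tree topology probabilities
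$$\left(1-\tfrac23e^{-y},\ \tfrac13e^{-y},\ \tfrac13e^{-y}\right).$$
As in [19], this segment is model T1, and the union of its three permuted copies is model T3. We include the vertices, so both are closed. The centroid is a boundary of T1 and a singularity of T3.

The rejection probability of a fixed-sample test is a polynomial in $\theta$. If it equals $\alpha$ on T1, it equals $\alpha$ on the whole line through T1. So for either model, an exact fixed-sample test has power $\alpha$ at the alternative $(\frac15,\frac25,\frac25)$, for every $n$.

**Example 2.2 (A bounded mean).** Let $Y$ have any distribution on $\Delta$. Replace it by a random vertex $X$ with $\mathbb E(X\mid Y)=Y$. Then $X$ is multinomial with parameter $\mathbb EY$. After rescaling, every closed hypothesis about the mean of a vector with known bounds thus fits our setting.

## 3. Exact tests for arbitrary models

Call a positive nondecreasing sequence $t=(t_q)_{q\ge1}$ *admissible* if
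$$\sum_{q\ge1}(q\,t_q)^{-1/2}<\infty. \tag{1}$$
For instance, $t_q=q\log^a(q+1)$, with $a\ge 0$, is admissible exactly when $a>2$.

**Theorem 3.1.** *Let $t$ be admissible. There is a constant $C$, depending only on $k$ and $t$, with the following property. For every nonempty closed $\Theta_0\subset\Delta$, every $n\ge1$ and every $\varepsilon\in\{\frac12,\frac13,\dots\}$, there is an exact, strictly unbiased test such that:*

*(a) The sample size $\tau\ge n$ is drawn in advance, from a law not depending on $\Theta_0$, and*
$$\mathbb P(\tau>n)\le\varepsilon,\qquad \mathbb E(\tau-n)^q\le\varepsilon\,(Cnt_q)^q\quad(q=1,2,\dots).$$

*(b) If $d(\theta)\ge C\sqrt{\log(1/\varepsilon)/n}$, then $\mathbb P_\theta(P\le\varepsilon)\ge1-2\varepsilon$.*

Exactness holds at every null point, including those on the faces of the simplex. With $\varepsilon=n^{-2}$, the expected number of extra observations is $O(1/n)$ and the detection radius is $O(\sqrt{\log n/n})$. Letting $\varepsilon$ decrease more slowly, we can also retain efficiency.

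**Theorem 3.2.** *Let $t$ be admissible, let $\Theta_0\subset\widetilde\Theta\subseteq\Delta$ with $\Theta_0$ nonempty and closed, and let $R_n\to\infty$. There are $\varepsilon_n\to0$ and exact, strictly unbiased tests $(\tau_n,P_n)$ that satisfy (a) with $\varepsilon=\varepsilon_n$, and:*

*(b′) $\mathbb P_\theta(P_n\le\varepsilon_n)\to1$ uniformly over $d(\theta)\ge R_n/\sqrt n$.*

*(c) If $\theta_0$ is regular, then $P_n-\bar F_c(\Lambda_n)\to0$ in probability under every sequence $\theta_n=\theta_0+O(n^{-1/2})$.*

Both tests start from a nearly exact fixed-sample test. With probability $\varepsilon$ it is replaced by a second stage that cancels its error in expectation. This requires a small, bounded, unbiased estimator of that error.

### Three lemmas

We may assume that $t_q\ge q$ and that $t_q/q^3$ is nonincreasing (Appendix A). Put
$$\mu_p=(pt_p)^{1/2},\qquad M_0=1,\qquad M_p=\mu_1\cdots\mu_p.$$
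Then $\sum1/\mu_p<\infty$, $M_p\ge p!$, and $M_aM_b\le M_{a+b}$. For smooth $f$ on $\mathbb R^k$ and $s>0$, define
$$\|f\|_s=\sup_{p\ge0}\ \max_{i\le k}\ \frac{\sup|\partial_i^pf|}{s^pM_p}.$$
For vector-valued $f$ take the maximum over coordinates. This norm decreases in $s$, and Leibniz's rule gives
$$\|fg\|_{s+s'}\le\|f\|_s\|g\|_{s'}. \tag{2}$$
If $H$ is holomorphic and bounded by $B$ within complex distance $n^{-1/2}$ of the support of $f$, Cauchy's estimates give in the same way
$$\|fH\|_{s+\sqrt n}\le B\|f\|_s. \tag{3}$$

The next two lemmas are proved in Appendix A. Their constants may depend on $k$ and $t$.

**Lemma 3.3.** *There is a constant $C_0$ such that for each $s\ge1$ there is a random integer $N$, independent of the data, with $(\mathbb EN^q)^{1/q}\le C_0s^2t_q$ for all $q$, and with the following property. Each real $f$ with $\|f\|_s<\infty$ has a randomized estimator $T(f)$, linear in $f$ and based on $N$ observations, such that*
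$$\mathbb E_\theta T(f)=f(\theta)\quad(\theta\in\Delta),\qquad |T(f)|\le C_0\|f\|_s.$$

**Lemma 3.4.** *For each $r>0$ there is a constant $C_r$ with the following property. For every nonempty $E\subset\mathbb R^k$ and $s>0$, some $\zeta:\mathbb R^k\to[0,1]$ equals $1$ on $E$, vanishes at distance greater than $r/s$ from $E$, and has $\|\zeta\|_s\le C_r$.*

**Lemma 3.5.** *Let $\psi$ be a real function of $m$ observations, and let $H$ be the polynomial $\theta\mapsto\mathbb E_\theta\psi$. For $x\in\Delta^\circ$ and $z\in\mathbb C^k$,*
$$|H(z)|\le(\mathbb E_x\psi^2)^{1/2}\exp\Big(\frac m2\sum_i\frac{|\pi_i(z)-\pi_i(x)|^2}{\pi_i(x)}\Big).$$

*Proof.* Write $H(z)$ as the $\mathbb E_x$-expectation of $\psi$ times the complex likelihood ratio, and apply Cauchy–Schwarz. Since both sets of cell probabilities sum to $1$,
$$\sum_i\frac{|\pi_i(z)|^2}{\pi_i(x)}=1+\sum_i\frac{|\pi_i(z)-\pi_i(x)|^2}{\pi_i(x)}.\qquad\square$$

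### The construction

Fix $n$, $\varepsilon=1/L$, $\eta\in(0,\frac12]$ and $R>0$. Divide $(0,1]$ into $L$ equal bins, numbered from the left. The test will select a bin $J$ and report a uniform point $P$ of that bin.

In $\mathbb R^L$ let $u=(\varepsilon,\dots,\varepsilon)$ and $\delta=(1,0,\dots,0)$. Write $y\succeq0$ if all partial sums $y_1+\dots+y_j$ are nonnegative.

To avoid difficulties at the faces of $\Delta$, we blur the first $n$ observations. Each is independently replaced, with probability $\eta$, by a uniformly chosen vertex. The blurred observations have mean $\theta^\eta=(1-\eta)\theta+\eta o$. Let $\tilde\theta$ be the point for which $\tilde\theta^\eta$ is their average.

The compact set
$$\Delta^+=\{x\in\mathbb R^k:\ \pi_i(x^\eta)\ge\eta/(2k+2)\text{ for all }i\}$$
is a neighborhood of $\Delta$. For $x\in\Delta^+$, let $\mathbb P_x$ denote the law of $\tilde\theta$ when the blurred observations have mean $x^\eta$. Hoeffding's inequality gives
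$$\mathbb P_x\big(|\tilde\theta-x|\ge R/\sqrt n\big)\le2ke^{-R^2/(2k)}. \tag{4}$$
Using Lemma 3.4, fix $\chi$ equal to $1$ on $\Delta$ and supported in $\Delta^+$, with $\|\chi\|_1<\infty$.

Let $\rho$ be a *rule*, assigning to each value of $\tilde\theta$ a probability vector on the bins. Let
$$A=\{d(\tilde\theta)\ge(R+1)/\sqrt n\}.$$
The *first stage* selects bin $1$ if $A$ occurs, and otherwise draws a bin from $\rho(\tilde\theta)$. Its law is $g+b$, where
$$g(x)=\mathbb E_x\rho(\tilde\theta),\qquad b(x)=\mathbb E_x\big[1_A(\delta-\rho(\tilde\theta))\big].$$
Both are polynomials, and $b\succeq0$ on $\Delta$.

**Proposition 3.6.** *There is a constant $B_\eta$, depending only on $k,t,\eta$, with the following property. Suppose a smooth $v:\mathbb R^k\to\mathbb R^L$ has coordinate sum $1$, equals $u$ on $\Theta_0$, satisfies $v-u\succeq0$ on $\Delta$, and*
$$\|\chi(v-g)\|_{4\sqrt n}+B_\eta e^{-R^2/(4k)}<\varepsilon^2/C_0. \tag{5}$$
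*Then there is an exact, strictly unbiased test satisfying (a). With probability $1-\varepsilon$, independently of the data, it reports the first-stage bin.*

*Proof.* Take $\zeta$ from Lemma 3.4 with $E=\Theta_0$, $r=1$ and $s=\sqrt n$. On the support of $\chi\zeta$ we have $d\le n^{-1/2}$, so $\mathbb P_x(A)\le2ke^{-R^2/(2k)}$ there. Lemma 3.5 applied to the blurred observations, together with (2) and (3), gives
$$\|\chi\zeta b\|_{3\sqrt n}\le B_\eta e^{-R^2/(4k)}$$
for a suitable $B_\eta$.

Next take $\zeta_m$ from Lemma 3.4 with $E=\Theta_0$, $r=1/m$ and $s=1$. Let $\kappa=\sum_ma_m(1-\zeta_m)$, with all $a_m>0$. Then $\kappa\ge0$ vanishes exactly on $\Theta_0$. Choosing the $a_m$ small makes $\|\kappa\|_1$ as small as we wish. So by (5) we can arrange that
$$h=\chi(v-g)-\chi\zeta b+\kappa(\delta-u)$$
satisfies $\|h\|_{4\sqrt n}\le\varepsilon^2/C_0$. The coordinates of $h$ sum to zero.

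With probability $1-\varepsilon$, take $\tau=n$ and use the first stage. Otherwise take $N$ further observations, as in Lemma 3.3 with $s=4\sqrt n$, and select bin $j$ with probability
$$\varepsilon+(\varepsilon^{-1}-1)\,T(h_j).$$
These numbers are nonnegative because $|T(h_j)|\le\varepsilon^2$. They sum to $1$ because $T$ is linear. Property (a) follows from Lemma 3.3.

For $\theta\in\Delta$, the law of $J$ is
$$(1-\varepsilon)(g+b+h)+\varepsilon u=u+(1-\varepsilon)\big[(v-u)+(1-\zeta)b+\kappa(\delta-u)\big].$$
On $\Theta_0$ all three terms in brackets vanish, so $P$ is uniform. Elsewhere each term is $\succeq0$, and the first $L-1$ partial sums of the last term are positive. The distribution function of $P$ is linear on each bin, so it lies strictly above the diagonal on $(0,1)$. $\square$

*Proof of Theorem 3.1.* Take $\eta=\frac12$ and $\rho\equiv v\equiv u$, so that $v-g=0$. For $R$ a large constant multiple of $\sqrt{\log(1/\varepsilon)}$, condition (5) holds and the right side of (4) is at most $\varepsilon$. If $d(\theta)\ge(2R+1)/\sqrt n$, then $\mathbb P_\theta(A)\ge1-\varepsilon$, which gives (b). $\square$

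### Retaining the $\chi^2$ test

For Theorem 3.2 the rule will use Wald statistics. Fix $\varepsilon$ and $\eta$, and let $\Sigma_\eta(x)$ be the covariance of $\sqrt n\,\tilde\theta$ under $\mathbb P_x$. Suppose that for finitely many indices $l$ we are given:

- an analytic submersion $G_l:U_l\to\mathbb R^{c_l}$ on an open set, and a compact set $K_l\subset U_l\cap\Delta^+$;
- a weight $w_l\ge0$ supported in $K_l$, such that $G_l=0$ on $\Theta_0\cap\operatorname{supp}w_l$.

The weights may depend on $n$. We require $\sum_lw_l\le1$, and $\|w_l\|_{s_n}=O(1)$ for some $s_n=o(\sqrt n)$. Near $K_l$ put
$$F_l=(DG_l\,\Sigma_\eta\,DG_l^{T})^{-1/2}G_l.$$

The rule $\rho(x)$ selects, with probability $w_l(x)$, the bin containing $\bar F_{c_l}(n|F_l(x)|^2)$. With the remaining probability it selects a uniform bin.

Let $f_l(x)$ be the law of the bin containing $\bar F_{c_l}(|Z+\sqrt nF_l(x)|^2)$, with $Z$ standard normal in $\mathbb R^{c_l}$. Set
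$$v=u+\sum_lw_l(f_l-u).$$
Then $v=u$ on $\Theta_0$. Also $v-u\succeq0$, since a noncentral $\chi^2$ is stochastically larger than a central one. The following is proved in Appendix B.

**Lemma 3.7.** *For this rule, $\|\chi(v-g)\|_{4\sqrt n}\to0$ as $n\to\infty$.*

*Proof of Theorem 3.2.* At a regular point $\theta$, let $T_0(\theta)\subset\widetilde T(\theta)$ be the tangent spaces of the two models. Orthogonality will refer to the Fisher metric.

Near a given regular point, the points $\theta+y$, with $\theta\in\Theta_0$ and small $y\in\widetilde T(\theta)^\perp$, form an analytic submanifold of codimension $c$. Let $G$ be a local defining submersion. On a small enough domain in $\Delta^\circ$, all null points are regular, and at each of them
$$G=0,\qquad\ker DG=T_0\oplus\widetilde T^\perp. \tag{6}$$

Cover the regular points by countably many open balls $B_l$, each with closure inside the domain $U_l$ of such a map $G_l$. Lemma 3.4 gives cutoffs $\chi_l$ equal to $1$ on $B_l$, with compact support $K_l\subset U_l$. Put
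$$w_l=\chi_l\prod_{i<l}(1-\chi_i).$$
By (2), $\|w_l\|_l<\infty$. On $B_m$ we have $w_1+\dots+w_m=1$, and all later weights vanish.

For each $L\ge2$, use $\varepsilon=\eta=1/L$, the first $L$ weights, and $R=R_n/2-1$. By Lemma 3.7, condition (5) holds for all $n\ge n_L$, where we may take $n_L$ strictly increasing. For $n_L\le n<n_{L+1}$, use the test of Proposition 3.6, with $\varepsilon_n=1/L$. For $n<n_2$ use Theorem 3.1. These tests are exact and strictly unbiased, and they satisfy (a). Inequality (4) gives (b′).

Now let the true parameter be a regular point $\theta_0$. With probability tending to $1$, the first stage is used, $A$ does not occur, and one of finitely many maps $G_l$ defined near $\theta_0$ is selected. On this event $P_n$ is within $\varepsilon_n$ of $\bar F_c(n|F_l(\tilde\theta)|^2)$.

Let $\hat\theta$ be the unblurred sample mean. Then $n\mathbb E|\tilde\theta-\hat\theta|^2=O(\varepsilon_n)$, and $\Sigma_{\varepsilon_n}$ converges to the inverse Fisher information. Let $Q_n$ be the squared Fisher length of the projection of $\sqrt n(\hat\theta-\theta_0)$ onto $\widetilde T\cap T_0^\perp$. Taylor expansion and (6) give $n|F_l(\tilde\theta)|^2=Q_n+o_P(1)$. Hence
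$$P_n-\bar F_c(Q_n)\to0\quad\text{in probability}. \tag{7}$$
These estimates are uniform over compact sets of regular points.

The standard likelihood expansion gives $\Lambda_n=Q_n+o_P(1)$ [27, Chapter 16]. This proves (c) at $\theta_0$. The second stage has probability $\varepsilon_n$ under every parameter, so contiguity for the first $n$ observations extends (c) to $\theta_n$. $\square$

Grouping observations into cells carries the result beyond multinomial models. The next statement, proved in Appendix C, applies to every minimal regular exponential family.

**Corollary 3.8.** *Consider an identifiable family of mutually absolutely continuous laws on a Euclidean space, indexed by an open set $\Theta\subseteq\mathbb R^m$. Suppose it is differentiable in quadratic mean, with score $\dot\ell_\theta$ and nonsingular information $\mathcal I(\theta)$, and that the probability of each Borel set is analytic in $\theta$. Let $\Theta_0\subseteq K\subset\Theta$ be nonempty compact sets, and let $R_n\to\infty$.*

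*There are exact tests, strictly unbiased on $K$, with $\mathbb P(\tau_n=n)\to1$ and $\mathbb E\tau_n/n\to1$, such that:*

*(i) $P_n\to0$ in probability, uniformly over $\theta\in K$ with $d(\theta)\ge R_n/\sqrt n$.*

*(ii) If $\Theta_0$ is an analytic manifold of codimension $c\ge1$ near $\theta_0$, then $P_n-\bar F_c(S_n)\to0$ in probability under $\theta_0+O(n^{-1/2})$. Here $S_n$ is the squared Fisher distance from $n^{-1/2}\mathcal I(\theta_0)^{-1}\sum_{i\le n}\dot\ell_{\theta_0}(X_i)$ to the tangent space of $\Theta_0$.*

Under the usual conditions for Wilks' theorem, $S_n$ differs by $o_P(1)$ from the likelihood ratio statistic for $\Theta_0$ within $\Theta$.

## 4. The cost of exactness

An *exit arc* is an analytic map $\gamma:(-1,1)\to\Delta^\circ$ that sends $[0,1)$ into $\Theta_0$ but whose image is not contained in $\Theta_0$. For models with such an arc, condition (1) cannot be weakened, even if sampling is fully sequential.

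**Theorem 4.1.** *Let $\gamma$ be an exit arc, and let $t$ be positive and nondecreasing but not admissible. Suppose an exact test satisfies $(\mathbb E_\theta\tau^q)^{1/q}\le Ct_q$ for all $q$ and all $\theta$ on the arc. Then $P$ is uniform at every point of the arc. In particular, the test is not strictly unbiased.*

We use the Denjoy–Carleman theorem [5] in the following form. If $f$ is smooth on an interval, $|f^{(q)}|\le B_q$ for all $q\ge1$, and $\sum B_q^{-1/q}=\infty$, then $f$ cannot vanish on a subinterval without vanishing identically.

*Proof.* Fix $\alpha$. Write $\beta(y)=\mathbb P_{\gamma(y)}(P\le\alpha)$ as $\sum_{j\ge0}\beta_j(y)$. Here $\beta_0$ is the contribution of $\{\tau\le1\}$, and $\beta_j$ is that of $\{2^{j-1}<\tau\le2^j\}$. Each $\beta_j$ is the expectation of a $[0,1]$-valued function of $2^j$ observations.

Fix a compact interval $I\subset(-1,1)$ with $0$ in its interior. Below, $C$ denotes constants independent of $j$, $q$ and $y\in I$. By Lemma 3.5 there is $r_0\in(0,1)$ such that each $\beta_j$ extends holomorphically, with
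$$|\beta_j(w)|\le\beta_j(y)^{1/2}\exp(C2^j|w-y|^2)\qquad(y\in I,\ |w-y|\le r_0).$$
Cauchy's estimate with radius $r_0\sqrt{q/(q+2^j)}$ gives
$$|\beta_j^{(q)}(y)|\le C^qq^{q/2}(q+2^j)^{q/2}\beta_j(y)^{1/2}.$$

Put $T_q=\max(q+1,t_{q+1})$. On the event defining $\beta_j$ we have $q+2^j\le q+1+2\tau$. So Markov's inequality gives
$$\beta_j(y)\le\Big(\frac{CT_q}{q+2^j}\Big)^{q+1}.$$
The differentiated series therefore converges uniformly on $I$, and
$$|\beta^{(q)}|\le B_q:=C^qq^{q/2}T_q^{(q+1)/2}.$$

The sequence $a_q=(qt_q)^{-1/2}$ decreases and has infinite sum. By Cauchy condensation, $\min(1/q,a_q)$ also has infinite sum. Hence $\sum(qT_q)^{-1/2}=\infty$. The terms with $T_q>e^q$ have a finite sum, and for all other terms $B_q^{-1/q}\ge C^{-1}(qT_q)^{-1/2}$. Thus $\sum B_q^{-1/q}=\infty$.

Since $\beta=\alpha$ on $I\cap[0,1)$, it follows that $\beta=\alpha$ on $I$. $\square$

The second bound limits the power of a test that seldom takes many extra observations.

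**Theorem 4.2.** *For each exit arc there are constants $y_0,\omega,C>0$ with the following property. If an exact test has $\mathbb P_\theta(\tau>2n)\le\varepsilon\le1$ along the arc, then for all $\alpha\in(0,1)$ and $0<y\le y_0$,*
$$\mathbb P_{\gamma(-y)}(P\le\alpha)\le\alpha+3\varepsilon^\omega e^{Cny^2}.$$

*Proof.* Let $H(y)=\mathbb P_{\gamma(y)}(P\le\alpha,\ \tau\le2n)-\alpha$. Exactness gives $|H|\le\varepsilon$ on $[0,1)$. By Lemma 3.5, $H$ extends holomorphically to a disc $|w|\le2y_0$ depending only on $\gamma$, and $|H(w)|\le2e^{C'n|w|^2}$ there.

Consider the disc of radius $2y$ slit along $[0,2y]$. By scaling, the harmonic measure $\omega\in(0,1)$ of the slit, seen from $-y$, does not depend on $y$. The two-constants theorem [22, Section 4.3] gives
$$|H(-y)|\le\varepsilon^\omega\big(2e^{4C'ny^2}\big)^{1-\omega}.$$
The event $\{\tau>2n\}$ adds at most $\varepsilon$ to the rejection probability. $\square$

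## 5. Application to Models T1 and T3

For the tree models the upper and lower bounds match. We can also confine the disagreement with the $\chi^2_1$ test near the centroid to a region barely larger than the sampling error.

**Proposition 5.1.** *Let $\Theta_0$ be T1 or T3, and let $\widetilde\Theta=\Delta$.*

*(i) For positive nondecreasing $t$, an exact, strictly unbiased test with $\sup_\theta(\mathbb E_\theta\tau^q)^{1/q}=O(t_q)$ exists if and only if $t$ is admissible.*

*(ii) There is $a>0$ with the following property. If an exact test has $\sup_\theta\mathbb P_\theta(\tau>2n)\le\varepsilon$, where $e^{-n}\le\varepsilon<1$, then some $\theta$ satisfies*
$$d(\theta)\ge a\sqrt{\log(1/\varepsilon)/n}\qquad\text{and}\qquad\mathbb P_\theta(P\le\alpha)\le\alpha+3\varepsilon^a\ \text{ for all }\alpha.$$

*(iii) The tests of Theorem 3.2 can be chosen so that $P_n-\bar F_1(\Lambda_n)\to0$ in probability along every sequence $\theta_n$ in a compact subset of $\Delta^\circ$ with $d(\theta_n)=O(n^{-1/2})$ and $|\theta_n-o|\ge R_n/\sqrt n$.*

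*Proof.* Let $\gamma(y)$ have cell probabilities $(\frac13+\frac y3,\frac13-\frac y6,\frac13-\frac y6)$. It lies in T1 for $0\le y<1$. On T3 the two smallest cell probabilities are equal, while at $\gamma(-y)$ they differ by $y/2$. So $\gamma$ is an exit arc for both models, and $d(\gamma(-y))$ is at least a constant multiple of $y$.

Part (i) now follows from Theorems 3.1 and 4.1. For (ii), apply Theorem 4.2 with $y=a_1\sqrt{\log(1/\varepsilon)/n}$, where $0<a_1\le y_0$ and $Ca_1^2\le\omega/2$.

For (iii), let $r_n=\min(R_n,n^{1/4})/\sqrt n$. Let $E_l$ be the part of the $l$th segment at distance at least $r_n/2$ from $o$. Let $G_l$ be the difference of the two cell probabilities that agree on this segment, and take $K_l=\Delta^+$.

Lemma 3.4 gives weights $w_l$ equal to $1$ within $r_n/20$ of $E_l$ and vanishing beyond $r_n/10$, with $\|w_l\|_{1/r_n}=O(1)$. The segments meet at obtuse angles, so the supports are disjoint and each meets only its own segment. For large $n$ they lie in $\Delta^+$. Since $1/r_n=o(\sqrt n)$, Lemma 3.7 applies, and we may use these weights in the proof of Theorem 3.2.

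Along the stated sequences, with probability tending to $1$, the test uses the Wald statistic of the segment nearest $\theta_n$. The constrained maximum likelihood estimator is within $O_P(n^{-1/2})$ of $\theta_n$, so with probability tending to $1$ it lies in the interior of that segment. The Wald statistic and $\Lambda_n$ then differ by $o_P(1)$. $\square$

By Markov's inequality, part (i) allows tails $\mathbb P(\tau>xn)\le Ce^{-cx/\log^{2+\sigma}x}$, $x\ge2$, for every $\sigma>0$. It excludes such a bound, uniform in $\theta$, with $\sigma=0$. In particular, uniformly exponential tails are impossible.

Parts (i) and (ii) also hold for the closure of the coalescent model of rooted gene tree topologies on any fixed number of species, at least three, with one lineage each. The species tree may be specified or not. Indeed, the probabilities are polynomials in $e^{-y}$ for each internal branch length $y$ [7], and they are positive near $y=0$ when the other lengths are finite. Varying one length through $0$ gives an exit arc. For $y<0$, a triple of species whose internal branch is that edge has a marginal distribution at distance of order $|y|$ from T3.

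## 6. Discussion

The nonuniformity emphasized in [19] can be removed completely for multinomial models, whatever the geometry of the closed null set. The price is a small chance of taking more data. The law of the sample size in Theorem 3.1 does not depend on the hypothesis, so one sample serves for all hypotheses. Inverting the tests therefore gives confidence sets with exact coverage for any continuous function of $\theta$, differentiable or not. These sets need not be intervals.

The results describe what is achievable, and they have limitations as procedures. Exactness is unconditional, since it averages over the random sample size. The constants have not been optimized, and no rate is given for $\varepsilon_n$ in Theorem 3.2. Close to an irregular point, the reported $p$-value is mostly auxiliary noise, and in Theorem 3.1 this is so along the whole null model. Proposition 5.1(ii) shows that, for the tree models, any exact test that rarely doubles its sample must have some such loss of power. Finding practical versions, and the best constant in that trade-off, remain open problems.

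## Appendix A: Unbiased estimation and cutoffs

**Regularizing $t$.** Put $t'_p=\min_{q\le p}t_q(p/q)^3$. Then $t'\le t$, the sequence $t'$ is nondecreasing, and $t'_p/p^3$ is nonincreasing. With the decreasing sequence $a_q=(qt_q)^{-1/2}$,
$$(pt'_p)^{-1/2}=p^{-2}\max_{q\le p}q^2a_q\le2p^{-2}\sum_{j\le p}ja_j.$$
The sum over $p$ is at most $4\sum a_j$, so $t'$ is admissible. A decreasing summable sequence is $O(1/p)$, so $t'_p/p$ is bounded below. A constant multiple of $t'$ thus has the properties assumed in Section 3.

**Proof of Lemma 3.3.** We first decompose $f$ by frequency. Fix a real Schwartz function $V$ on $\mathbb R$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $V_\xi$ denote convolution with $\xi V(\xi\,\cdot)$.

For an absolute constant $A_0\ge1$ and functions $\phi$ of one variable,
$$\sup|(I-V_{\xi/2})\phi|\le(A_0/\xi)\sup|\phi'|.$$
Also $(I-V_\xi)V_{\xi/2}=0$, so $I-V_\xi=(I-V_\xi)(I-V_{\xi/2})^p$ for every $p$. If $W_\xi$ applies $V_\xi$ in each of the $k$ variables, it follows that
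$$\sup|f-W_\xi f|\le C(A_0s/\xi)^pM_p\|f\|_s.$$

Take $\xi_p=e^3A_0s\mu_p$. Put $f_1=W_{\xi_1}f$, and $f_p=W_{\xi_p}f-W_{\xi_{p-1}}f$ for $p\ge2$. Since $M_p\le\mu_p^p$,
$$f=\sum_pf_p,\qquad\sup|f_p|\le Ce^{-3p}\|f\|_s.$$
Each $f_p$ is real on $\mathbb R^k$ and entire, of exponential type at most $\sigma_p=2\xi_p$ in each variable.

We use the inequality of Duffin and Schaeffer [10]. If $\phi$ is entire of exponential type at most $\sigma$, and is real and bounded on $\mathbb R$, then $\phi'^2+\sigma^2\phi^2\le\sigma^2\sup\phi^2$ on $\mathbb R$. By Cauchy–Schwarz,
$$\sup|\lambda\phi+\phi'|\le(\lambda^2+\sigma^2)^{1/2}\sup|\phi|. \tag{8}$$

Set $\lambda_p=\sigma_p^2/p$ and $\nu_p=(\lambda_p^2+\sigma_p^2)^{1/2}\le\lambda_p+p/2$. Draw a level $D$ with $\mathbb P(D=p)=(e-1)e^{-p}$. Given $D=p$, draw $N\sim\mathrm{Poisson}(\nu_p)$ and define
$$T(f)=\frac{e^{\nu_p-\lambda_p}}{\mathbb P(D=p)}\Big[\prod_{i=1}^N\frac{\lambda_p+X_i\cdot\nabla}{\nu_p}\,f_p\Big](0).$$

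Each $X_i\cdot\nabla$ is zero or a coordinate derivative. By (8), no factor in the product increases the supremum norm, and none increases the type. Hence
$$|T(f)|\le Ce^{3p/2}e^{-3p}\|f\|_s\le C\|f\|_s.$$

The entire function $y\mapsto e^{\lambda_py}f_p(y\theta)$ has $m$th derivative $(\lambda_p+\theta\cdot\nabla)^mf_p(0)$ at $0$. By independence of the observations,
$$\mathbb E_\theta T(f)=\sum_pe^{-\lambda_p}\sum_{m\ge0}\frac{(\lambda_p+\theta\cdot\nabla)^mf_p(0)}{m!}=\sum_pf_p(\theta)=f(\theta).$$

It remains to bound $N$. A Poisson variable $Y$ with mean $\nu$ has $\mathbb EY^q\le(\nu+q)^q$, by induction from $\mathbb EY^q=\nu\mathbb E(Y+1)^{q-1}$. Moreover
$$\nu_p\le Cs^2t_p\le Cs^2t_q\big(1+(p/q)^3\big),\qquad\mathbb ED^{3q}\le(Cq)^{3q}.$$
Together with $q\le t_q$, these give $(\mathbb EN^q)^{1/q}\le Cs^2t_q$. $\square$

**Proof of Lemma 3.4.** We use the classical infinite convolution [13, Section 1.3]. Let $\phi$ be the law of $\sum_ja_jU_j$, where the $U_j$ are independent and uniform on $[-1,1]$, and $a_j=\min(1/\mu_j,a)$. For small enough $a>0$, $\sum a_j<r/(2\sqrt k)$.

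Differentiating the first $p$ convolution factors shows that $\phi^{(p)}$ has total variation at most $\prod_{j\le p}a_j^{-1}$. This is at most $C_rM_p$, since $a_j=1/\mu_j$ for all but finitely many $j$. In particular $\phi$ has a smooth density.

Now convolve the indicator of the open $r/(2s)$-neighborhood of $E$ with the density $s^k\prod_i\phi(sx_i)$. $\square$

## Appendix B: Proof of Lemma 3.7

We first show that $\|\chi(v-g)\|_{2\sqrt n}=O(1)$. By Lemma 3.5, $g$ is bounded, uniformly in $n$, within complex distance $n^{-1/2}$ of $\Delta^+$.

Each coordinate of $f_l$ is the integral, over a fixed set, of a normal density with mean $\sqrt nF_l$ and identity covariance. It therefore extends holomorphically near $K_l$, with modulus at most $\exp(n|\operatorname{Im}F_l|^2/2)$. Since $F_l$ is real at real points, this is bounded within distance $n^{-1/2}$ of $K_l$ for large $n$. Also $\|\chi w_l\|_{\sqrt n}=O(1)$ by (2). So (3) gives the claim.

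Next we show that $v-g\to0$ uniformly on $\Delta^+$. Take any $x_n\in\Delta^+$. The weights have Lipschitz constants $o(\sqrt n)$, so $w_l(\tilde\theta)-w_l(x_n)\to0$ in $\mathbb P_{x_n}$-probability. It thus suffices to compare the law of the $l$th Wald bin with $f_l(x_n)$ along subsequences in $K_l$ that converge, say to $x$.

By the central limit theorem and Taylor expansion, $\sqrt n(F_l(\tilde\theta)-F_l(x_n))$ has a centered normal limit. If $\sqrt n|F_l(x_n)|\to\infty$, both laws concentrate on bin $1$. Otherwise pass to a subsequence on which $\sqrt nF_l(x_n)$ converges. Then $G_l(x)=0$, so the limiting covariance is the identity, and the two laws have the same limit.

Finally put $H_n(y)=[\chi(v-g)](y/\sqrt n)$. We have shown that $\sup|H_n|\to0$ and $\sup|\partial_i^pH_n|\le C2^pM_p$. Landau's inequality [11], $\sup|\phi'|^2\le4\sup|\phi|\sup|\phi''|$, gives by induction that $\sup|\partial_i^pH_n|\to0$ for each $p$. The $p$th term in the definition of $\|\chi(v-g)\|_{4\sqrt n}$ therefore tends to $0$ and is at most $C2^{-p}$. So the supremum over $p$ tends to $0$. $\square$

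## Appendix C: Proof of Corollary 3.8

Take successively finer finite partitions generating the Borel sets, and discard cells of probability zero. Let $\Phi_j(\theta)$ be the multinomial parameter for the $j$th partition. The map $\Phi_j$ is analytic, with values in the open simplex.

The score of the grouped observation is the conditional expectation of $\dot\ell_\theta$ given the partition. By martingale convergence it tends to $\dot\ell_\theta$ in $L^2$. So the grouped information tends to $\mathcal I(\theta)$.

Let $K'\subset\Theta$ be a compact neighborhood of $K$. Each point of $K'$ has a neighborhood on which some $\Phi_j$ is an embedding. Any two distinct points have neighborhoods separated by some $\Phi_j$. Both properties persist under refinement. By compactness of $K'\times K'$, for all large $j$ the map $\Phi_j$ is an injective immersion on $K'$, with
$$|\Phi_j(\theta)-\Phi_j(\theta')|\ge a_j|\theta-\theta'|\qquad\text{for some }a_j>0.$$

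For each such $j$, apply Theorem 3.2 to $\Phi_j(\Theta_0)\subseteq\Phi_j(K')$ and the sequence $a_jR_n$. The resulting tests are exact and strictly unbiased on $K$, and they have the stated sample size properties and (i). They satisfy (7) with a quadratic form $Q_{n,j}$, which is $S_n$ computed from the grouped score and information.

Exhaust the points described in (ii) by increasing compact sets $C_j$. Since (7) is uniform on $C_j$, we can choose $j_n\to\infty$ slowly enough that (i), the sample size properties, and (7) on $C_{j_n}$ all hold for the test based on partition $j_n$.

The mean squared difference of the normalized grouped and ungrouped score sums does not depend on $n$, and it tends to $0$ as $j\to\infty$. Hence $Q_{n,j_n}-S_n\to0$ in probability under $\theta_0$. Contiguity completes the proof of (ii). $\square$

## References

1. Andrews, D. W. K. (2012). Similar-on-the-boundary tests for moment inequalities exist, but have poor power. Cowles Foundation Discussion Paper 1815R.
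2. Barnhill, D., Garrote-López, M., Gross, E., Hill, M., Kagy, B., Rhodes, J. A. and Zhang, J. Z. (2025). Methodological considerations for semialgebraic hypothesis testing with incomplete U-statistics. arXiv:2507.13531.
3. Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.* **89**.
4. Beskos, A., Papaspiliopoulos, O., Roberts, G. O. and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *J. R. Stat. Soc. B* **68**.
5. Carleman, T. (1926). *Les fonctions quasi analytiques*. Gauthier-Villars.
6. Dantzig, G. B. (1940). On the non-existence of tests of "Student's" hypothesis having power functions independent of σ. *Ann. Math. Statist.* **11**.
7. Degnan, J. H. and Salter, L. A. (2005). Gene tree distributions under the coalescent process. *Evolution* **59**.
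8. Drton, M. (2009). Likelihood ratio tests and singularities. *Ann. Statist.* **37**.
9. Drton, M. and Williams, B. (2011). Quantifying the failure of bootstrap likelihood ratio tests. *Biometrika* **98**.
10. Duffin, R. J. and Schaeffer, A. C. (1937). Some inequalities concerning functions of exponential type. *Bull. Amer. Math. Soc.* **43**.
11. Landau, E. (1913). Einige Ungleichungen für zweimal differentiierbare Funktionen. *Proc. London Math. Soc.* (2) **13**.
12. Holtz, O., Nazarov, F. and Peres, Y. (2011). New coins from old, smoothly. *Constr. Approx.* **33**.
13. Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer.
14. Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* **4**.
15. Łatuszyński, K., Kosmidis, I., Papaspiliopoulos, O. and Roberts, G. O. (2011). Simulating events of unknown probabilities via reverse time martingales. *Random Structures Algorithms* **38**.
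16. Lehmann, E. L. (1952). Testing multiparameter hypotheses. *Ann. Math. Statist.* **23**.
17. Linnik, Yu. V. (1968). *Statistical Problems with Nuisance Parameters*. American Mathematical Society.
18. McLeish, D. (2011). A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods Appl.* **17**.
19. Mitchell, J. D., Allman, E. S. and Rhodes, J. A. (2018). Hypothesis testing near singularities and boundaries. arXiv:1806.08458.
20. Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.* **15**.
21. Paes Leme, R. and Schneider, J. (2023). Multiparameter Bernoulli factories. *Ann. Appl. Probab.* **33**.
22. Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.
23. Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* **63**.
24. Stein, C. (1945). A two-sample test for a linear hypothesis whose power is independent of the variance. *Ann. Math. Statist.* **16**.
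25. Sturma, N., Drton, M. and Leung, D. (2024). Testing many constraints in possibly irregular models using incomplete U-statistics. *J. R. Stat. Soc. B* **86**.
26. Tuvaandorj, P. (2026). Bootstrap likelihood ratio tests: quotient geometry and conditional inference. arXiv:2611.37598.
27. van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
28. Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. *Proc. Natl. Acad. Sci. USA* **117**.
29. Wijsman, R. A. (1958). Incomplete sufficient statistics and similar tests. *Ann. Math. Statist.* **29**.
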